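# A Short Proof of Almost Global Stability for Hybrid Angle Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Tayyebi, Anta, and Dörfler showed that hybrid angle control (HAC) almost globally stabilizes a power converter connected to an infinite bus, provided that the set-points are consistent and the control gains satisfy an explicit inequality. This paper gives a short, self-contained proof of their theorem under the same hypotheses. The proof rests on one dissipation inequality for pairs of trajectories, in which the angle energy may carry either sign. With the plus sign, the inequality shows that the desired equilibrium is stable and that every trajectory converges to one of two equilibria. With the minus sign, it shows that the undesired equilibrium attracts only a set of measure zero. No Jacobian, Schur complement, eigenvalue, or invariant manifold theorem is needed.

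**Index Terms—** grid-forming control, hybrid angle control, almost global stability, incremental dissipativity.

## I. Introduction

As power converters displace synchronous generators, they must take over the task of setting the frequency and voltage of the grid [1]. Controllers that do so are called *grid-forming*. They include *droop control* [2], *virtual synchronous machines* [3], *matching control* [4], and *dispatchable virtual oscillator control* [5].

*Hybrid angle control* (HAC), introduced by Tayyebi, Anta, and Dörfler [6], adds a half-angle feedback to the dc voltage feedback of matching control. Their main result [6, Th. 3] concerns a nine-dimensional model of a converter connected to an infinite bus. With consistent set-points and under an explicit gain condition, the model has two equilibria, and the desired one is *almost globally asymptotically stable* (AGAS). The journal version of that work is [7]. Statement numbers and comparisons below refer to [6], as the full text of [7] was not available for comparison.

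The proof in [6] has two separate parts. The first shows convergence to the two equilibria. It uses a Lyapunov estimate with three tuning parameters, a Schur complement test, and a separate case for zero dc gain. The second part treats the undesired equilibrium. It reduces the determinant of the $9\times9$ Jacobian to that of a $7\times7$ matrix, applies another Schur complement test, verifies that test from the gain condition, and obtains a positive eigenvalue from the sign of the determinant. A theorem of Monzón and Potrie [8] then shows that the region of attraction has measure zero. The extension to hybrid ac/dc grids [9] follows the same route. The later analyses [10], [11] reuse the Lyapunov estimate and do not address that region of attraction.

Here we show that the first estimate can also do the work of the second part. We write it for two arbitrary trajectories and allow either sign in front of the angle energy. With the minus sign, it implies that two distinct trajectories that remain near the undesired equilibrium cannot start with the same electrical state. Fubini's theorem then gives measure zero.

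Several ingredients are borrowed. The storage function with the plus sign and the bound on the modulation error come from [6]. Miller et al. [11] use that function incrementally, with the angle of the second trajectory at its set-point. Applying an indefinite form to the difference of two trajectories is the classical *cone condition* of invariant manifold theory (see, e.g., [12]), and it also underlies dominance theory [13]. The contribution of this paper is the observation that, for HAC, the Lyapunov estimate and the cone condition are one inequality with the same constants.

Section II recalls the model, Section III contains the proof, and Section IV concludes.

## II. Model Description

### A. Preliminaries and Notation

The Euclidean norm is $\|\cdot\|$, the $2\times2$ identity is $\mathrm I$, and $\mathrm J:=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Angles belong to the circle $\mathbb M:=\mathbb R/4\pi\mathbb Z$, and the state space is $\mathbb X:=\mathbb M\times\mathbb R^8$. A set is *null* if its Lebesgue measure is zero.

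Besides Fubini's theorem and the fact that diffeomorphisms preserve null sets, we use the theorems of Lyapunov and LaSalle [14, Ths. 4.1 and 4.4] in the following form. Let $\mathcal V$ be a $C^1$ function with compact sublevel sets such that $\dot{\mathcal V}\le0$ along a smooth vector field. Then every trajectory approaches the set $\{\dot{\mathcal V}=0\}$. Moreover, an equilibrium is asymptotically stable if it is a strict minimum of $\mathcal V$ and $\dot{\mathcal V}<0$ on a punctured neighborhood of it.

### B. Closed-Loop Dynamics

The state is $x=(\theta,y)\in\mathbb X$, where $\theta$ is the converter angle relative to the infinite bus. The electrical state $y=(i_{\rm dc},v_{\rm dc},i,v,i_{\rm g})$ consists of the scalar dc current and voltage, followed by the filter current, filter voltage, and line current, each in $\mathbb R^2$. The closed loop of [6] is

$$\dot\theta=\eta(v_{\rm dc}-v_{\rm dc,r})-\gamma s,\tag{1a}$$

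$$\tau_{\rm dc}\dot i_{\rm dc}=i_{\rm r}-\kappa(v_{\rm dc}-v_{\rm dc,r})-i_{\rm dc},\tag{1b}$$

$$c_{\rm dc}\dot v_{\rm dc}=i_{\rm dc}-g_{\rm dc}v_{\rm dc}-m^\top i,\tag{1c}$$

$$\ell\,\dot i=v_{\rm dc}m-\mathrm Zi-v,\tag{1d}$$

$$c\,\dot v=i-\mathrm Yv-i_{\rm g},\tag{1e}$$

$$\ell_{\rm g}\dot i_{\rm g}=v-\mathrm Z_{\rm g}i_{\rm g}-v_{\rm b}.\tag{1f}$$

The angle feedback and the modulation vector are

$$s:=\sin\frac{\theta-\theta_{\rm r}}2,\qquad m:=\mu_{\rm r}(\cos\theta,\sin\theta),$$

and $\mathrm Z:=r\mathrm I-\ell\omega_0\mathrm J$, $\mathrm Y:=g\mathrm I-c\omega_0\mathrm J$, $\mathrm Z_{\rm g}:=r_{\rm g}\mathrm I-\ell_{\rm g}\omega_0\mathrm J$. The references $\theta_{\rm r},i_{\rm r},v_{\rm dc,r}$ and the bus voltage $v_{\rm b}\in\mathbb R^2$ are constant. The dc gain $\eta$ and the modulation magnitude $\mu_{\rm r}$ are nonnegative, and all other parameters are positive.

The vector field is smooth, and it is affine in $y$ with bounded coefficients. Hence solutions exist for all $t\in\mathbb R$, and the flow maps $\phi_t$ are diffeomorphisms of $\mathbb X$.

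## III. Closed-Loop Analysis

### A. Equilibria and Gain Condition

We adopt the standing hypothesis of [6].

**Assumption 1** (Consistent set-points). *System (1) has an equilibrium whose electrical state $y^\star$ satisfies $v_{\rm dc}^\star=v_{\rm dc,r}$.*

By (1a), $s=0$ at this equilibrium, so its angle is $\theta_{\rm r}$ or $\theta_{\rm r}+2\pi$. These two angles give the same $s$ and $m$. Thus both

$$x^\star_{\rm s}:=(\theta_{\rm r},y^\star)\qquad\text{and}\qquad x^\star_{\rm u}:=(\theta_{\rm r}+2\pi,y^\star)$$

are equilibria. The gain condition of [6] is

$$\frac{\eta}{g_{\rm dc}}+\frac{\eta(\mu_{\rm r}\|i^\star\|)^2}{g_{\rm dc}}+\frac{\eta(\mu_{\rm r}v^\star_{\rm dc})^2}{r}<\gamma.\tag{2}$$

With the abbreviations

$$L(y):=4\mu_{\rm r}^2\left(\frac{\|i\|^2}{g_{\rm dc}}+\frac{v_{\rm dc}^2}{r}\right),\qquad\alpha:=\frac{\eta^2}{\gamma^2g_{\rm dc}},$$

it reads $\eta/g_{\rm dc}+\eta L(y^\star)/4<\gamma$. Squaring and using $4ab\le(a+b)^2$ gives

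$$\alpha L(y^\star)<1.\tag{3}$$

This is the only consequence of (2) that we need. Given (3), fix a number $k$ such that

$$k>L(y^\star)\ge0\qquad\text{and}\qquad\alpha k<1.\tag{4}$$

### B. Stability Analysis

**Definition 1** (AGAS [5], [6]). *An equilibrium is AGAS if it is asymptotically stable and attracts every initial state outside a null set.*

We first prove the dissipation inequality and then apply it once with each sign. For two states $x$ and $x'$, primes mark quantities evaluated at $x'$ and tildes mark differences, e.g., $\tilde\theta=\theta-\theta'$, $\tilde m=m-m'$, and $\tilde s=s-s'$. Define $\sigma:=\sin(\tilde\theta/2)$, the positive definite quadratic forms in $\tilde y$

$$\begin{aligned}
\mathcal H&:=\frac{\tau_{\rm dc}}{\kappa}\tilde i_{\rm dc}^2+c_{\rm dc}\tilde v_{\rm dc}^2+\ell\|\tilde i\|^2+c\|\tilde v\|^2+\ell_{\rm g}\|\tilde i_{\rm g}\|^2,\\
\mathcal D&:=\frac1\kappa\tilde i_{\rm dc}^2+g_{\rm dc}\tilde v_{\rm dc}^2+r\|\tilde i\|^2+g\|\tilde v\|^2+r_{\rm g}\|\tilde i_{\rm g}\|^2,
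\end{aligned}$$

and the two storage functions

$$\mathcal V_\pm(x,x'):=\mathcal H\pm k\,\mathcal S,\qquad\mathcal S:=\frac4\gamma\Big(1-\cos\frac{\tilde\theta}2\Big).$$

Note that $\mathcal S\ge0$, with equality only if $\theta=\theta'$ in $\mathbb M$.

**Lemma 1** (Signed dissipation inequality). *For $k>0$ and along any two solutions $x,x'$ of (1),*

$$\dot{\mathcal V}_\pm\le-(1-\alpha k)\mathcal D+\big(L(y')+k\big)\sigma^2\mp2k\sigma\tilde s.\tag{5}$$

*Proof.* Subtract the equations for $x'$ from those for $x$. The differences of the two products in (1c) and (1d) are

$$m^\top i-m'^\top i'=m^\top\tilde i+\tilde m^\top i',\qquad v_{\rm dc}m-v'_{\rm dc}m'=\tilde v_{\rm dc}m+v'_{\rm dc}\tilde m.$$

Multiply the differences of (1b)–(1f) by $2\tilde i_{\rm dc}/\kappa$, $2\tilde v_{\rm dc}$, $2\tilde i^\top$, $2\tilde v^\top$, and $2\tilde i_{\rm g}^\top$, respectively, and add. The terms containing $\mathrm J$ vanish by skew symmetry. The terms in $\tilde i_{\rm dc}\tilde v_{\rm dc}$, $\tilde v_{\rm dc}m^\top\tilde i$, $\tilde i^\top\tilde v$, and $\tilde v^\top\tilde i_{\rm g}$ cancel in pairs. What remains is

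$$\begin{aligned}
\dot{\mathcal H}&=-2\mathcal D-2\tilde v_{\rm dc}\,\tilde m^\top i'+2v'_{\rm dc}\,\tilde m^\top\tilde i\\
&\le-2\mathcal D+g_{\rm dc}\tilde v_{\rm dc}^2+r\|\tilde i\|^2+\|\tilde m\|^2\left(\frac{\|i'\|^2}{g_{\rm dc}}+\frac{(v'_{\rm dc})^2}{r}\right)\\
&\le-\mathcal D+L(y')\sigma^2.
\end{aligned}\tag{6}$$

Here we used $2ab\le a^2+b^2$ twice, and then the chord length $\|\tilde m\|=2\mu_{\rm r}|\sigma|$. Next, (1a) gives $\dot{\mathcal S}=2\sigma(\eta\tilde v_{\rm dc}/\gamma-\tilde s)$. Hence, for either sign,

$$\pm\dot{\mathcal S}\le\sigma^2+\frac{\eta^2}{\gamma^2}\tilde v_{\rm dc}^2\mp2\sigma\tilde s\le\sigma^2+\alpha\mathcal D\mp2\sigma\tilde s.\tag{7}$$

Adding $k$ times (7) to (6) yields (5). ∎

The plus sign recovers the Lyapunov argument of [6].

**Proposition 1** (Stability and global convergence). *Under Assumption 1 and (3), $x^\star_{\rm s}$ is asymptotically stable, and every solution of (1) converges to $x^\star_{\rm s}$ or to $x^\star_{\rm u}$.*

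*Proof.* Take $x'\equiv x^\star_{\rm s}$. Then $\tilde s=\sigma$, and (5) becomes

$$\dot{\mathcal V}_+\le-(1-\alpha k)\mathcal D-\big(k-L(y^\star)\big)\sigma^2.$$

By (4), this bound is negative except at $x^\star_{\rm s}$ and $x^\star_{\rm u}$. The function $\mathcal V_+(\cdot,x^\star_{\rm s})$ has compact sublevel sets and a strict minimum at $x^\star_{\rm s}$. By the theorems of Lyapunov and LaSalle, $x^\star_{\rm s}$ is asymptotically stable and every solution approaches $\{x^\star_{\rm s},x^\star_{\rm u}\}$. Being continuous, each solution converges to one of these two points. ∎

The minus sign handles the undesired equilibrium.

**Proposition 2** (Null region of attraction). *Under Assumption 1 and (3), $x^\star_{\rm u}$ is unstable and its region of attraction is null.*

*Proof.* For $x,x'$ near $x^\star_{\rm u}$, write $\theta=\theta_{\rm r}+2\pi+a$ and $\theta'=\theta_{\rm r}+2\pi+a'$ with $|a|,|a'|<\pi$. Then $\sigma=2\sin\frac{a-a'}4\cos\frac{a-a'}4$ and

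$$\tilde s=\sin\frac{a'}2-\sin\frac a2=-2\sin\frac{a-a'}4\cos\frac{a+a'}4=-q\sigma,\qquad q:=\frac{\cos\frac{a+a'}4}{\cos\frac{a-a'}4}.$$

Since $\alpha k<1$, (5) gives

$$\dot{\mathcal V}_-\le\big(L(y')+k-2kq\big)\sigma^2.$$

The coefficient of $\sigma^2$ is continuous and equals $L(y^\star)-k<0$ at $x=x'=x^\star_{\rm u}$. So there is a closed ball $N$ centered at $x^\star_{\rm u}$, not containing $x^\star_{\rm s}$, such that $\dot{\mathcal V}_-\le0$ whenever $x,x'\in N$.

Consider the closed set

$$K:=\{x\in\mathbb X:\ \phi_t(x)\in N\text{ for all }t\ge0\}.$$

By Proposition 1, every solution starting in $K$ converges to $x^\star_{\rm u}$. Along two such solutions, $\mathcal V_-$ is therefore nonincreasing and tends to zero, so it is initially nonnegative. That is,

$$k\,\mathcal S\le\mathcal H\qquad\text{for all }x,x'\in K.$$

If $y=y'$, then $\mathcal H=0$, hence $\mathcal S=0$ and $\theta=\theta'$. Thus $K$ meets each circle $\mathbb M\times\{y\}$ in at most one point, and $K$ is null by Fubini's theorem. In particular, $K$ contains no neighborhood of $x^\star_{\rm u}$, so $x^\star_{\rm u}$ is unstable.

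Finally, a solution that converges to $x^\star_{\rm u}$ lies in $K$ at some integer time $n\ge0$. The region of attraction is therefore contained in $\bigcup_{n\ge0}\phi_{-n}(K)$, a countable union of null sets. ∎

Together, the two propositions give [6, Th. 3].

**Theorem 1** (Main result: AGAS). *Let Assumption 1 hold. If the gains satisfy (2), or more generally (3), then $x^\star_{\rm s}$ is an AGAS equilibrium of (1).*

*Proof.* Condition (2) implies (3). By Proposition 1, $x^\star_{\rm s}$ is asymptotically stable and attracts every state outside the region of attraction of $x^\star_{\rm u}$. By Proposition 2, that region is null. ∎

**Remark 1** (Interpretation and scope). First, one estimate serves both equilibria for a simple reason. Near $x^\star_{\rm u}$, the angle feedback repels as strongly as it attracts near $x^\star_{\rm s}$, and reversing the sign of the angle energy turns this repulsion into dissipation. The coupling terms in (6) and (7) are bounded by their absolute values, so the reversal does not affect their bounds.

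Second, the choice (4) needs no case distinction. In particular, it covers pure angle feedback, $\eta=0$.

Last, (3) replaces the sum of $\eta/g_{\rm dc}$ and $\eta L(y^\star)/4$ in (2) by twice their geometric mean. This relaxation is a by-product and is not claimed to be optimal. It was already noted in [6], [9] that other parameter choices can relax the attractivity condition, and [11] keeps those parameters free.

## IV. Summary and Outlook

We proved the AGAS theorem of [6] for a converter connected to an infinite bus, under its original set-point and gain hypotheses. A single dissipation inequality, used with both signs, gives stability of the desired equilibrium, convergence of all trajectories, and a null region of attraction for the undesired equilibrium. The center-of-inertia grid model of [6] and the multi-converter grids of [9] were not treated here. For the latter, a natural next step is to assign one sign to each converter angle.
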